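# Sparse Reconstruction Thresholds for Correlated Variables with a Growing Correlation Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis Pursuit recovers a $K$-sparse vector in $\mathbb R^N$ from $M$ noise-free Gaussian measurements once $M$ passes a threshold $M_c$. For designs with covariance $E[H_{ia}H_{jb}]=C_{ij}D_{ab}/M$ and $D_{aa}=1$, a replica calculation of Ramezanali, Mitra and Sengupta gives $M_c\sim2\psi_K(\mathbf D)K\ln(N/M_c)$ with $\psi_K\ge1$, so that correlations can only raise the threshold. We study $M_c$ rigorously when $\mathbf D$ is a block of an operator of norm $O(L)$ whose inverse is within $O(1/L)$ of $L$ times the discrete Laplacian. The correlation length $L\ge1$ is arbitrary. This class contains all well-conditioned correlation matrices and all Toeplitz matrices $c^{|a-b|}$ with $0\le c<1$. For every signal we obtain a finite-size formula with a remainder, which together fix $M_c$ up to constant factors. For a random support of density $\rho$, with signs independent of the support, we prove that $M_c\sim\rho N[\ln(1/\rho)+\ln(1+1/(\rho L))]$ as $\rho\to0$ and $\rho N\to\infty$, uniformly in $L$. Long correlations in this class therefore lower the number of measurements, by up to a factor of two.**

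***Index Terms*—Compressed sensing, correlated designs, phase transition, statistical dimension, Basis Pursuit.**

## I. Introduction

Compressed sensing recovers a sparse signal from few linear measurements, often by minimizing the $\ell_1$ norm. For a design matrix with independent Gaussian entries, this method has a sharp boundary between success and failure, located at $M\sim2K\ln(N/K)$ when $K\ll N$ [2]. For correlated Gaussian columns the boundary is the statistical dimension of a convex cone [3], but this description does not say how it depends on the correlations.

Ramezanali, Mitra and Sengupta [1] addressed that question with the replica method. For a column covariance $\mathbf D$ with unit diagonal and a very sparse random signal, their Eq. (26) reads

$$M_c\sim2\psi_K(\mathbf D)\,K\ln(N/M_c),\qquad \psi_K(\mathbf D)=E_A\big[K^{-1}\operatorname{tr}\mathbf D_A^{-1}\big]\ge1, \tag{1}$$

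where $A$ is the support. The derivation is heuristic and is made for $\mathbf D$ near the identity. For their example $D_{ab}=c^{|a-b|}$, it suggests a large increase in $M_c$ once the correlation length reaches the spacing of the support.

Other work mostly concerns fixed sparsity ratios. Takeda and Kabashima [4] solved replica equations numerically for tridiagonal $\mathbf D$. For bounded condition number, Celentano, Montanari and Wei [5] characterized the LASSO, and Huang [6] expressed its phase boundary through an $N$-dimensional optimization problem. Conditions under which a structured matrix shares the uncorrelated boundary are given in [7], and support recovery under an irrepresentability condition is treated in [8]. The formal limit $c\to1$ is a total variation problem. There the worst case needs order $\sqrt{NK}$ measurements up to a logarithm [9], well-separated signals need $O(K\ln^2N)$ [10], and monotone signals admit an exact formula [11]. We know of no rigorous evaluation of the boundary that covers the passage from bounded to diverging correlation length.

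We give such an evaluation for a class of matrices that need not be stationary or well conditioned. It identifies the quantity that replaces $\psi_K$, and it adds a term that is absent from (1). For $1-c=\rho^\gamma$, the constant $2$ becomes $2-\min(\gamma,1)$, which contradicts (1) for every $\gamma>0$.

*Outline of the Paper:* Section II sets up the problem and states the formula for an arbitrary signal, which is proved in the Appendix. As a check, Section III specializes it to uncorrelated and well-conditioned designs. Section IV derives the boundary for very sparse random signals and applies it to the Toeplitz matrix.

## II. Problem Formulation

Let $\mathbf H$ be a centered Gaussian $M\times N$ matrix, $N\ge2$, with $E[H_{ia}H_{jb}]=C_{ij}D_{ab}/M$ and with $\mathbf C,\mathbf D$ positive definite. Basis Pursuit minimizes $\|x\|_1$ subject to $\mathbf Hx=\mathbf Hx_0$. It *succeeds* if $x_0$ is the unique minimizer. Let $x_0\neq0$ have support $A=\{a_1<\dots<a_K\}$ and sign vector $s\in\{0,\pm1\}^N$. Put

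$$S=\{z:\ z_A=s_A,\ \max_a|z_a|\le1\},\qquad \mathcal N=\bigcup_{\tau\ge0}\tau S .$$

We write $|v|$ for the Euclidean norm and $\|v\|^2=v^\top\mathbf D^{-1}v$. Define

$$M_c=E\min_{z\in\mathcal N}\|G-z\|^2,\qquad G\sim N(0,\mathbf D). \tag{2}$$

This is the statistical dimension of $\mathbf D^{1/2}T$, where $T=\mathcal N^\circ$ is the descent cone at $x_0$. Success means that $\mathbf D^{1/2}T$ meets the uniformly random subspace $\mathbf D^{1/2}\ker\mathbf H$ only at the origin, so $\mathbf C$ plays no role. By [3, Thms. 6.1 and 7.1], for $\lambda>0$,

$$\left.\begin{array}{l}P(\text{failure})\ \text{ if } M\ge M_c+\lambda\\ P(\text{success})\ \text{ if } M\le M_c-\lambda\end{array}\right\}\le4\exp\Big(-\frac{\lambda^2}{8(M_c+\lambda)}\Big). \tag{3}$$

Let $(\nabla v)_a=v_{a+1}-v_a$ and $\Delta=\nabla^\top\nabla$ on $\ell^2(\mathbb Z)$. For $L,\Lambda\ge1$, the class $\mathcal D(L,\Lambda)$ consists of the blocks $\mathbf D=(\hat D_{ab})_{1\le a,b\le N}$ of positive invertible operators $\hat D$ on $\ell^2(\mathbb Z)$ satisfying

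$$\hat D_{aa}=1,\qquad\|\hat D\|_{\rm op}\le\Lambda L,\qquad\|W\|_{\rm op}\le\Lambda/L,\quad\text{where }W=\hat D^{-1}-L\Delta. \tag{4}$$

The operator $W$ need not be local or translation invariant. Here are three examples.

1) Every correlation matrix with eigenvalues in $[1/\kappa,\kappa]$ lies in $\mathcal D(1,\kappa+4)$. Extend it by the identity.

2) For $\hat D_{ab}=c^{|a-b|}$ with $0\le c<1$, we have $\hat D^{-1}=\frac c{1-c^2}\Delta+\frac{1-c}{1+c}$. So (4) holds with $\Lambda=5$ and $L=\max(1,c/(1-c^2))$.

3) Let $\hat D_{ab}=F((a-b)/L)$, where $F$ is a continuous correlation function whose Fourier transform $\tilde F$ is continuous, positive, and equal to $\xi^{-2}+O(\xi^{-4})$ at infinity. After a change of scale, this covers finite mixtures of exponentials and damped cosines. The symbol of $\hat D$ is $f(\omega)=L\sum_k\tilde F(L(\omega+2\pi k))$, which is of order $L/(1+L^2\omega^2)$ on $[-\pi,\pi]$. It differs from $1/(4L\sin^2(\omega/2))$ by $O(L^{-3}\omega^{-4})$. Hence (4) holds with $\Lambda$ depending only on $F$.

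The signal enters through two quantities. With $a_0=0$, $a_{K+1}=N+1$ and gaps $n_i=a_{i+1}-a_i$, they are

$$\Psi=\min_{z\in S}z^\top\mathbf D^{-1}z,\qquad\Theta=\frac12\sum_{i=1}^K\big[\ln\min(n_{i-1},L)+\ln\min(n_i,L)\big].$$

The first is the value of a quadratic program. In dual form it appears in bounds for the LASSO as a signed compatibility constant [12] and as the large-signal bias [13].

Throughout, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Lambda$. A subscript $\epsilon$ allows dependence on $\epsilon$ as well.

**Proposition 1** (Threshold for Every Signal). *Let $\mathbf D\in\mathcal D(L,\Lambda)$ and $x_0\ne0$. Put*

$$\nu=\frac N{L\Psi},\qquad\Gamma=2\Psi\ln_+\nu+\Theta,\qquad R=K+\Psi\min(1,\sqrt\nu).$$

*Then, for every $\epsilon>0$,*

$$|M_c-\Gamma|\le\epsilon\,\Gamma+O_\epsilon(R). \tag{5}$$

*Moreover $M_c\gtrsim R$, and consequently $M_c\asymp\Gamma+R$.*

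In particular, $M_c\sim\Gamma$ along any sequence with $\Lambda$ fixed and $R=o(\Gamma)$. Table I collects the symbols.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $L$ | Correlation length |
| $\Psi$ | Least energy of a subgradient |
| $\Theta$ | Contribution of the sites near the support |
| $\nu$ | Number of correlation lengths per unit of $\Psi$ |
| $\Gamma,\ R$ | Main term and remainder |
| $[x]_\theta$ | $x$ clipped to $[-\theta,\theta]$, entrywise |
| $\eta_\theta(x)$ | Soft threshold $x-[x]_\theta$ |

We record two facts for later use. First, (4) gives

$$\langle v,\hat D^{-1}v\rangle\asymp\mathcal E(v):=L|\nabla v|^2+|v|^2/L\qquad(v\in\ell^2(\mathbb Z)). \tag{6}$$

Second, for $v\in\mathbb R^N$, the number $\|v\|^2$ is the minimum of $\langle\hat v,\hat D^{-1}\hat v\rangle$ over all extensions $\hat v$ of $v$ to $\mathbb Z$. The minimizer is $\hat v=\hat D\mathbf D^{-1}v$, with $\mathbf D^{-1}v$ extended by zero.

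## III. Basis Pursuit with a Well-Conditioned Design Matrix

For $\mathbf D=\mathbf I$ we have $\Psi=K$ and $\Theta=0$, and (5) returns the boundary $2K\ln(N/K)$ of [2]. The same calculation covers every well-conditioned matrix.

**Proposition 2** (Bounded Condition Number). *Let $\mathbf D$ have unit diagonal and eigenvalues in a fixed interval $[1/\kappa,\kappa]$. Along any sequence of nonzero signals with $K/N\to0$,*

$$M_c\sim2\Psi\ln(N/K).$$

*Proof.* Take $L=1$. Then $\Theta=0$ and $K/\kappa\le\Psi\le\kappa K$. Hence $\nu$ is of order $N/K$ and $R$ is of order $K$. Apply (5). ∎

Dropping the constraints off $A$ shows that $\Psi\ge s_A^\top\mathbf D_A^{-1}s_A$. Equality holds exactly when every entry of $\mathbf D_{A^cA}\mathbf D_A^{-1}s_A$ lies in $[-1,1]$. The average of $s_A^\top\mathbf D_A^{-1}s_A$ over uniform signs and supports is $K\psi_K(\mathbf D)$. Thus $\Psi/K$ is the signal-by-signal replacement for $\psi_K$, and it remains valid when this irrepresentability condition fails.

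## IV. Extreme Sparse Limit

We now draw the signal at random and let the correlation length vary freely with the sparsity.

**Proposition 3** (Boundary for Every Correlation Length). *Fix $\Lambda$, and consider a sequence of problems with $\rho\to0$, $\rho N\to\infty$ and $\mathbf D\in\mathcal D(L,\Lambda)$, where $L\ge1$ varies arbitrarily. Let each index belong to $A$ independently with probability $\rho$. Let $s_A=\sigma_A$, where $\sigma\in\{\pm1\}^N$ is deterministic or independent of $A$. The magnitudes are arbitrary. Then $M_c/M_*\to1$ in probability, where*

$$M_*=\rho N\Big[\ln\frac1\rho+\ln\Big(1+\frac1{\rho L}\Big)\Big]. \tag{7}$$

*For fixed $\epsilon>0$, the probability of success tends to one if $M\ge(1+\epsilon)M_*$ and to zero if $M\le(1-\epsilon)M_*$.*

*Proof.* The last sentence follows from the first claim and (3). Condition on $\sigma$ and write $n=1/\rho$. We have $K=\rho N(1+o_P(1))$.

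*The gap term.* For any gap $g$,

$$-\ln_+(n/g)\le\ln\min(g,L)-\ln\min(n,L)\le g/n .$$

The gaps sum to $N+1$. Once $\rho N\ge1$, the expected number of support points whose right gap is at most $t$ is at most $\rho(N\rho t+t)\le2\rho N\,t/n$, and likewise on the left. Integrating with $t=ne^{-u}$ gives $E\sum\ln_+(n/g)=O(\rho N)$. Therefore

$$\Theta=K\ln\min(n,L)+O_P(\rho N). \tag{8}$$

*A first bound on $\Psi$.* For $a\in A$, let $q_a$ be the tent function on $\mathbb Z$ with value one at $a$. On each side it falls linearly to zero at distance $\lceil L\rceil$, or at the next point of $A$ if that is closer. At most two tents overlap. So for coefficients $|d_a|\le2$,

$$\mathcal E\Big(\sum_{a\in A}d_aq_a\Big)\lesssim\sum_{a\in A}d_a^2+Z,\qquad Z=\sum_{0<i<K,\ n_i\le L}\frac L{n_i}. \tag{9}$$

Also $EZ\le\rho^2NL\sum_{g\ge1}(1-\rho)^{g-1}/g\lesssim\rho^2NL\ln n$. The choice $d_a=s_a$ gives an element of $S$, so $\Psi\lesssim K+Z$. By passing to subsequences, it suffices to treat two cases.

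*Case 1: $L\ge n(\ln n)^{-3/2}$.* Both $\Psi\ln_+\nu$ and $R-K$ are at most $\sqrt{N\Psi/L}$, and

$$E[N\Psi/L]\lesssim(\rho N)^2(n/L+\ln n).$$

So both are $O_P(\rho N(\ln n)^{3/4})$. By (5) and (8), $M_c=(1+o_P(1))\rho N\ln n$, which agrees with (7).

*Case 2: $L<n(\ln n)^{-3/2}$.* Now $\rho L\to0$ and $Z=o_P(\rho N)$. We claim that $\Psi/K\to1$ in probability.

Let $\chi$ be the indicator of $A$ and put $\mu=\hat Ds$. Then $\mu_j=\sum_{a=1}^Nt_{ja}\chi_a$ with $t_{ja}=\hat D_{ja}\sigma_a$ and $|t_{ja}|\le1$. Each row and column of $(t_{ja})$ has squared norm at most $\Lambda L$, because $(\hat D^2)_{aa}\le\|\hat D\|_{\rm op}\hat D_{aa}$. Separating mean and variance,

$$E\sum_{a\in A}(\mu_a-s_a)^2\le\rho\big[\rho N\Lambda L+\rho^2|(\mathbf D-\mathbf I)\sigma|^2\big]=o(\rho N). \tag{10}$$

Hence $s^\top\mathbf Ds=K(1+o_P(1))$. Since $\langle s,z\rangle=K$ on $S$, Cauchy–Schwarz gives $\Psi\ge K^2/s^\top\mathbf Ds=K(1+o_P(1))$.

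For the reverse inequality we first show that $\mu$ rarely leaves $[-1,1]$. For $|t|\le1$ and all real $x$,

$$t\,[\eta_1(x+t)-\eta_1(x)]\le t^2|x| .$$

For $|x|\ge1$ this holds because $\eta_1$ is 1-Lipschitz. For $|x|<1$ it holds because $(|x|+|t|-1)_+\le|x||t|$. Let $X=\mu_j-E\mu_j$, and let $X^a$ be $X$ with $\chi_a$ set to zero. Then $E|X^a|\lesssim\sqrt{\rho L}$, so

$$E\eta_1(X)^2\le E[X\eta_1(X)]=\rho(1-\rho)\sum_at_{ja}E\big[\eta_1(X^a+t_{ja})-\eta_1(X^a)\big]\lesssim\rho\sqrt{\rho L}\sum_at_{ja}^2 .$$

Sum over $j\in\mathbb Z$ and use $|E\mu|^2\le\rho^2\Lambda^2L^2N$. This gives

$$E|\eta_1(\mu)|^2/L\lesssim\rho N\sqrt{\rho L}=o(\rho N). \tag{11}$$

Now set $d_a=s_a-[\mu_a]_1$, $f=\sum_{a\in A}d_aq_a$ and $z=\big[[\mu]_1+f\big]_1$. The restriction of $z$ to $\{1,\dots,N\}$ lies in $S$. By (9)–(11),

$$r^2:=\mathcal E(f)+|\eta_1(\mu)|^2/L=o_P(\rho N).$$

Clipping is a contraction, so $|\nabla z|\le|\nabla\mu|+|\nabla f|$ and $|z-\mu|\le|\eta_1(\mu)|+|f|$. It follows that

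$$\Psi\le L|\nabla z|^2+\langle z,Wz\rangle\le\langle\mu,\hat D^{-1}\mu\rangle+O\big(r\sqrt{\mathcal E(\mu)}+r^2\big).$$

Since $\mathcal E(\mu)\asymp\langle\mu,\hat D^{-1}\mu\rangle=s^\top\mathbf Ds$, the claim follows.

Thus $\nu=(1+o_P(1))\,n/L$ and $R=O_P(\rho N)$. By (8), $\Gamma=\rho N[2\ln(n/L)+\ln L+o_P(\ln n)]$. Together with (5), this proves the proposition. ∎

As an example, take $D_{ab}=c^{|a-b|}$. For $c\ge0$ we have $L\asymp1/(1-c)$. Reversing the sign of every second column changes $c$ to $-c$ and affects only $\sigma$. So under the signal model of Proposition 3, uniformly over $-1<c<1$,

$$\frac{M_c}N\sim\rho\ln\frac1\rho+\rho\ln\Big(1+\frac{1-|c|}\rho\Big). \tag{12}$$

For $1-c=\rho^\gamma$, the right side is asymptotic to $(2-\min(\gamma,1))\,\rho\ln(1/\rho)$. Because $\psi_K\ge1$, formula (1) predicts at least $(2-o(1))\rho\ln(1/\rho)$. It is therefore incorrect at leading order for every $\gamma>0$.

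The two terms of $\Gamma$ explain the discrepancy when $1\ll L\ll1/\rho$. The calculation in [1] counts false positives one site at a time. Far from the support, however, there are effectively only $N/L$ independent sites, which saves $2\ln L$ measurements per nonzero entry. Each side of a nonzero entry costs an additional $\frac12\ln L$. The net saving is $\ln L$.

## V. Conclusion

For the class (4), we determined the Basis Pursuit threshold of every signal up to constant factors, and asymptotically whenever $R=o(\Gamma)$. For very sparse random signals, (7) gives the exact leading term at every correlation length. The threshold falls from $2K\ln(N/K)$ to $K\ln(N/K)$ as the correlation length grows to the spacing of the support, and it stays there afterwards.

The results concern noise-free Gaussian measurements and do not cover every matrix with unit diagonal. In particular, smooth kernels with a long correlation length fall outside (4). We have also not determined the leading constant for those signals whose remainder $R$ is at least comparable to $\Gamma$.

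## Appendix

We prove Proposition 1. Fix $\epsilon\le1/50$, sufficiently small in terms of $\Lambda$. It suffices to prove (5) with $O(\epsilon)\Gamma$ in place of $\epsilon\Gamma$.

The upper bound constructs a subgradient close to $G$, as in [3], [14]. The comparison of covariances is of the kind studied in [15]. Haar-type expansions and monotone cones were used for total variation in [10], [11], [16].

### A. Separation of scales

For $v\in\mathbb R^N$, restrict the sums in $\mathcal E(v)$ to $\{1,\dots,N\}$. Equation (6) and the extension property give

$$\mathcal E(v)\lesssim\|v\|^2\lesssim\mathcal E(v)+v_1^2+v_N^2, \tag{13}$$

$$E(G_a-G_b)^2\asymp|a-b|/L\quad\text{for }|a-b|\le L, \tag{14}$$

$$\|\mathbf D_{J'}\|_{\rm op}\lesssim1\quad\text{if the points of $J'$ are at least $L$ apart}, \tag{15}$$

$$1\le\Psi\lesssim LK. \tag{16}$$

For (13), extend $v$ by linear tapers of length $\lceil L\rceil$. The left side of (14) equals $\sup_v(v_a-v_b)^2/\|v\|^2$. Bound it above by Cauchy–Schwarz, and below by a tent of half-width $|a-b|$ centered at $a$. For (15), $\hat v_j^2$ is bounded by a constant times the part of $\mathcal E(\hat v)$ carried by the $\lceil L\rceil$ sites starting at $j$. Summing gives $|v_{J'}|^2\lesssim\|v\|^2$. For (16), use $z_a^2\le\|z\|^2$ and $\Psi\le\|s\|^2$.

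Let $w$ be an integer with $1\le w\le\max(1,\epsilon^3L)$. Divide each interval of length $\ell\ge2$ between consecutive points of $A\cup\{1,N\}$ into $\max(2,\lceil\ell/w\rceil)$ *cells*, with integer lengths differing by at most one. An interval of length one is a single cell. Let $J$ be the set of cell endpoints.

Each cell has length between $\min(\ell,w)/4$ and $\min(\ell,w)$. There are $O(K+N/w)$ cells, and only $O(K)$ are shorter than $w/4$. Call a cell *active* if it has length $m\ge2$ and an endpoint in $A$. It then has exactly one such endpoint. There are at most $2K$ active cells, and

$$\frac12\sum_{\rm active}\ln m\le\Theta,\qquad\frac12\sum_{\rm active}\ln m\ge\Theta-O_\epsilon(K)\ \ \text{ if }w=w_0:=\max(1,\lfloor\epsilon^3L\rfloor). \tag{17}$$

Let $P$ denote linear interpolation from $J$, and put

$$\|v\|_J^2=v_J^\top\mathbf D_J^{-1}v_J,\qquad\|v\|_\circ^2=\|v\|_J^2+L|\nabla(v-Pv)|^2 .$$

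Note that $\|v\|_J$ is the minimum of $\|v'\|$ over all $v'$ that agree with $v$ on $J$.

**Lemma 1.** *We have $\|v\|^2=(1+O(\epsilon))\|v\|_\circ^2$ for all $v$. Let $G^\circ=PG+L^{-1/2}\beta$, where $\beta$ is independent of $G$ and consists of independent standard Gaussian random-walk bridges on the cells. Then*

$$M_c=(1+O(\epsilon))\,E\min_{z\in\mathcal N}\|G^\circ-z\|_\circ^2 . \tag{18}$$

*Proof.* If $w=1$ there is nothing to prove, so assume $w\le\epsilon^3L$. If $y$ vanishes on $J$, then $|y|\le w|\nabla y|$. Extend $y$ by zero, and let $\hat v$ be the minimal extension of $v$. Then

$$y^\top\mathbf D^{-1}v=L\langle\nabla y,\nabla v\rangle+\langle y,W\hat v\rangle,\qquad|\langle y,W\hat v\rangle|\le\frac\Lambda L\,w|\nabla y|\,\sqrt{\Lambda L}\,\|v\|\lesssim\epsilon\sqrt L|\nabla y|\,\|v\| .$$

Apply this with $v=y$, and then with $Pv$, for which $\langle\nabla y,\nabla Pv\rangle=0$. We obtain

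$$\|v\|^2=(1+O(\epsilon))\big(\|Pv\|^2+L|\nabla(v-Pv)|^2\big).$$

Minimizing with $v_J$ fixed gives $\|v\|_J^2=(1+O(\epsilon))\|Pv\|^2$, which proves the first claim.

The density of $G^\circ$ is proportional to $e^{-\|v\|_\circ^2/2}$. So the covariances of $G$ and $G^\circ$ agree, as quadratic forms, up to a factor $1+O(\epsilon)$. The squared distance to $\mathcal N$ is convex and homogeneous of degree two. By Jensen's inequality, its Gaussian mean increases with the covariance. This proves (18). ∎

On a cell $\{0,\dots,m\}$, write $\beta_t=\sum_{i\le t}(\xi_i-\bar\xi)$, where $\xi\sim N(0,\mathbf I_m)$ has sample mean $\bar\xi$. Let $p$ be the projection of $\xi$ onto the cone $\mathcal K=\{p_1\ge\dots\ge p_m\ge0\}$. The polar cone $\mathcal K^\circ$ consists of the vectors whose partial sums are all nonpositive. We use

$$E|p|^2=\frac12\sum_{i=1}^m\frac1i,\qquad E\langle p,\mathbf 1\rangle^2\le4m. \tag{19}$$

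The first formula is the statistical dimension of the chamber of type $BC_m$ [3, Sec. 3]. For the second, suppose $p\neq0$ and let $t$ be the last index with $p_t>0$. The first $t$ entries of $p$ can be shifted slightly up or down within $\mathcal K$. Optimality then gives $\langle p,\mathbf 1\rangle=\sum_{i\le t}\xi_i$, and Doob's inequality applies.

**Lemma 2.** *Let $m\ge2$. For each of the following statements there is a random $y$ with $y_0=y_m=0$ that satisfies it.*

*(i) For a given $h\ge\sqrt m/2$: $\ \max_t|\beta_t-y_t|\le h$ and $E|\nabla y|^2\lesssim e^{-h^2/(100m)}$.*

*(ii) $-\sqrt m\le\beta_t-y_t\le t/\sqrt m$ for all $t$, and $E|\nabla y|^2\le(1+\epsilon)\frac12\ln m+O_\epsilon(1)$.*

*Proof.* (i) Bisect the cell repeatedly, as evenly as possible, until all pieces have length one. To each bisected interval $Q$ attach a tent $\phi_Q$ supported on $Q$, with its peak at the bisection point and $|\nabla\phi_Q|=1$. These $m-1$ tents are orthonormal for $\langle\nabla\cdot,\nabla\cdot\rangle$. Hence $\beta=\sum_Qg_Q\phi_Q$ with independent standard normal $g_Q$.

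Generation $k\ge0$ has at most $2^k$ tents, with disjoint interiors and heights at most $\sqrt{2^{-k}m/2}$. Soft-threshold their coefficients at $\theta_k=2^{k/4}h/(5\sqrt m)$, and call the resulting sum $y$. Then

$$|\beta_t-y_t|\le\frac h{5\sqrt2}\sum_{k\ge0}2^{-k/4}<h .$$

A standard normal $g$ satisfies $E\eta_\theta(g)^2\le e^{-\theta^2/2}$. Therefore

$$E|\nabla y|^2\le\sum_{k\ge0}2^k\exp\big(-2^{k/2}h^2/(50m)\big)\lesssim e^{-h^2/(100m)} .$$

(ii) Put $y'_t=\sum_{i\le t}(p_i-\bar\xi)$. Since $\xi-p\in\mathcal K^\circ$, we have $y'\ge\beta$. Take $\tilde y$ from (i) with $h=\sqrt m/2$, and put

$$y''_t=\tilde y_t+\tfrac12\sqrt m\,(1-t/m),\qquad y=\min(y',y'').$$

Then $y_0=y_m=0$. Also $\beta_t-t/\sqrt m\le y''_t\le\beta_t+\sqrt m$, so $y$ obeys the same bounds. Finally, $|\nabla y|^2\le|\nabla y'|^2+|\nabla y''|^2$, where $|\nabla y'|\le|p|+\sqrt m|\bar\xi|$ and $E|\nabla y''|^2\lesssim1$. Apply (19). ∎

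### B. Upper bound

Let $z^*\in S$ attain $\Psi$. Choose the parameters as follows.

- If $\nu\ge1$, take $w=w_0$, $\theta^2=2\ln\nu+1$ and $\tau=\theta/(1-2\epsilon)$.
- If $\nu<1$, take $w=\max(1,\lfloor\epsilon^3L\sqrt\nu\rfloor)$ and $\tau^2=w/L$.

In both cases $\tau^2\ge w/L$. Using (16) in the second case,

$$\tau^2\Psi\le(1+O(\epsilon))\,2\Psi\ln_+\nu+O(R). \tag{20}$$

Call $j\in J$ *quiet* if $\nu\ge1$, $j\notin A\cup\{1,N\}$, both cells at $j$ have length at least $w/4$, and $|z_j^*|\le\epsilon$. Call the other points of $J$ *loud*. There are $O(N/w)=O_\epsilon(\nu\Psi)$ quiet points when $\nu\ge1$.

There are $O_\epsilon(R)$ loud points. For $\nu<1$ this follows from $N/w\lesssim_\epsilon\Psi\sqrt\nu$. For $\nu\ge1$, a cell of length at least $w/4$ with $|z_j^*|>\epsilon$ at an endpoint contributes $\gtrsim\epsilon^2w$ to $|Pz^*|^2$. By (13) and Lemma 1, $|Pz^*|^2\lesssim L\Psi$, so there are $O_\epsilon(\Psi)$ such cells.

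*Values on $J$.* For $j\in J\setminus A$, let $m_j$ be the largest length of a cell at $j$, and put $h_j=\sqrt{m_j/L}\le\tau$. Define

$$\zeta_j=\begin{cases}\tau s_j,&j\in A,\\ [\tau z_j^*]_{\tau-h_j},&j\text{ loud},\ j\notin A,\\ \tau z_j^*+[G_j]_\theta,&j\text{ quiet}.\end{cases}$$

At quiet points $|\zeta_j|\le(1-\epsilon)\tau$. Let $r=G-\zeta+\tau z^*$ on $J$. At quiet points $Er_j^2\le e^{-\theta^2/2}\le1/\nu$. On $A$ we have $r_j=G_j$, and at the other loud points $|r_j-G_j|\le h_j$. By (13),

$$\|r\|_J^2\le\|Pr\|^2\lesssim r_1^2+r_N^2+\sum_{\text{cells }[j,j']}\Big[\frac Lm(r_j-r_{j'})^2+\frac mL(r_j^2+r_{j'}^2)\Big].$$

A cell with two loud ends contributes $O(1)$ in mean, by (14) and $m_j\le2m$. A cell with a quiet end has $L/m\lesssim_\epsilon1$, so it contributes $O_\epsilon(r_j^2+r_{j'}^2)$. Hence $E\|r\|_J^2\lesssim_\epsilon R$. Since $\|z^*\|_J^2\le\Psi$,

$$E\|G-\zeta\|_J^2\le(1+\epsilon)\tau^2\Psi+O_\epsilon(R). \tag{21}$$

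*Values inside the cells.* We take $z=P\zeta+L^{-1/2}(\beta-y)$, with $y=0$ on $J$. Then

$$\|G^\circ-z\|_\circ^2=\|G-\zeta\|_J^2+|\nabla y|^2 .$$

It remains to choose $y$ so that all $|z_a|\le\tau$, which makes $z\in\tau S$. Consider a cell of length $m\ge2$, so that $m\le w\le\epsilon^3L$. At any endpoint outside $A$ we have $|\zeta_j|\le\tau-\sqrt{m/L}$. For a quiet endpoint this holds because $\epsilon\tau\ge\epsilon^{3/2}$. There are three cases.

1) *Both ends are quiet.* Use Lemma 2(i) with $h=\epsilon\tau\sqrt L$. The mean cost is $\lesssim e^{-\tau^2/(100\epsilon)}\le1/\nu$. These cells cost $O_\epsilon(R)$ in total.

2) *Some end is loud, and neither lies in $A$.* Use Lemma 2(i) with $h=\sqrt m$. Each cell costs $O(1)$, for a total of $O_\epsilon(R)$.

3) *The cell is active.* By symmetry, suppose that its end $t=0$ lies in $A$ and has sign $+1$. Then $-\tau+\sqrt{m/L}\le(P\zeta)_t\le\tau-t/\sqrt{mL}$, so Lemma 2(ii) applies. By (17), these cells cost at most $(1+\epsilon)\Theta+O_\epsilon(K)$.

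Combining these costs with (18), (20) and (21) gives $M_c\le(1+O(\epsilon))\Gamma+O_\epsilon(R)$.

### C. Lower bound

Take $w=w_0$, and define

$$\delta_J=E\min_{z\in\mathcal N}\|G-z\|_J^2,\qquad\Psi_J=\min_{z\in S}\|z\|_J^2 .$$

Since $P$ maps $S$ into $S$, Lemma 1 gives $\Psi_J\ge(1-O(\epsilon))\Psi$.

*Near the support.* Let $z\in\mathcal N$ and $v=G^\circ-z$. Consider an active cell, oriented as in case 3 above. There $z_t\le z_0$, so $\nabla z\in\mathcal K^\circ$. On this cell,

$$X:=\sqrt L\,\nabla(v-Pv)=\xi-\sqrt L\,\nabla z+\Big(\frac{\sqrt L(z_m-z_0)}m-\bar\xi\Big)\mathbf 1 .$$

Use $|X|^2\ge2\langle p,X\rangle-|p|^2$, together with $\langle p,\xi\rangle=|p|^2$ and $\langle p,\nabla z\rangle\le0$. Young's inequality then yields

$$|X|^2\ge|p|^2-\frac{\langle p,\mathbf 1\rangle^2}{\epsilon m}-2\epsilon m\bar\xi^2-\frac{4\epsilon L}m\big[(G_m-G_0)^2+(v_m-v_0)^2\big].$$

Summed over cells, the terms $L(v_m-v_0)^2/m$ are at most $L|\nabla Pv|^2\lesssim\|v\|_J^2$. The other subtracted terms do not depend on $z$. By (14) and (19), they have mean $O_\epsilon(1)$ per cell. Minimize over $z$, take expectations, and use (17)–(19). This gives

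$$M_c\ge(1-O(\epsilon))(\delta_J+\Theta)-O_\epsilon(K). \tag{22}$$

*A test inequality.* Let $z^\dagger$ attain $\Psi_J$, and put $u^*=\mathbf D_J^{-1}z_J^\dagger$, extended by zero. Optimality gives $\langle u^*,z\rangle\ge\Psi_J$ for all $z\in S$. Also $u^{*\top}\mathbf Du^*=\Psi_J$.

Let $b$ be a bounded odd function of $G$ with values supported on $J$. The vector $u=b-\|b\|_1u^*/\Psi_J$ satisfies $\langle u,z\rangle\le0$ on $\mathcal N$. Hence, for all $z\in\mathcal N$,

$$\langle u,G\rangle\le(u^\top\mathbf Du)^{1/2}\|G-z\|_J .$$

By symmetry, $E[\|b\|_1\langle u^*,G\rangle]=0$. The Cauchy–Schwarz and Minkowski inequalities now give

$$\sqrt{\delta_J}\ge\frac{E\langle b,G\rangle}{(E\,b^\top\mathbf Db)^{1/2}+(E\|b\|_1^2/\Psi_J)^{1/2}} . \tag{23}$$

*Far from the support.* If $\nu\le4/\epsilon^2$, then $\Psi\ln_+\nu\lesssim_\epsilon R$, and (22) already proves the lower bound in (5). Suppose that $\nu>4/\epsilon^2$.

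Select $J'\subset J$ greedily from the left, with spacings at least $L$. Cells have length at most $L$, so $|J'|\ge N/(2L)$. Put $k=\Psi/\epsilon^2$, and choose $\theta>0$ with $|J'|\,P(|G_1|>\theta)=k$. Since $|J'|/k\ge\epsilon^2\nu/2$, the Gaussian tail estimate gives

$$\theta^2\ge2(1-\epsilon)\ln\nu-O_\epsilon(1).$$

Take $b_j=\operatorname{sgn}(G_j)\mathbf 1\{|G_j|>\theta\}$ on $J'$, and $b_j=0$ elsewhere. Then $E\|b\|_1=k$ and $E\langle b,G\rangle\ge\theta k$. By (15), $E\,b^\top\mathbf Db\lesssim k$.

The function $\mathbf 1\{|x|>\theta\}$ is even, so its Hermite expansion has no linear term. Therefore $\operatorname{Cov}(|b_i|,|b_j|)\le D_{ij}^2\,k/|J'|$. Summing and using (15) gives $\operatorname{Var}\|b\|_1\lesssim k$.

We have $\sqrt k=\epsilon k/\sqrt\Psi\le\epsilon k$. So the denominator of (23) is at most $(1+O(\epsilon))k/\sqrt\Psi$, and

$$\delta_J\ge(1-O(\epsilon))\theta^2\Psi .$$

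Inserting this in (22) completes the proof of (5).

### D. Size of the remainder

The cone $T$ contains a half-space of $\mathbb R^A$. Hence $M_c\ge K-\frac12\ge K/2$.

Put $\ell=L\min(1,\sqrt\nu)$ and $m=\max(1,\lfloor\ell\rfloor)$. By (16), $\ell\gtrsim1$, so $m\asymp\ell$. Also $m\le L$ and

$$R-K=\ell\Psi/L\le N/\ell .$$

If $m\ge N$, then $R\lesssim K$ and we are done. Otherwise let $k=\lfloor(N-1)/m\rfloor\asymp N/\ell$ and $t_i=1+im$. With $e_t$ the coordinate vectors, take

$$b=\sum_{i=1}^k\operatorname{sgn}(G_{t_i}-G_{t_{i-1}})\,(e_{t_i}-e_{t_{i-1}}).$$

Then $\|b\|_1\le2k$, and (14) gives $E\langle b,G\rangle\gtrsim k\sqrt{m/L}$. By Cauchy–Schwarz and (13), $\langle b,v\rangle^2\le km|\nabla v|^2\lesssim(km/L)\|v\|^2$ for all $v$. Thus $b^\top\mathbf Db\lesssim km/L$.

Inequality (23) also holds for $J=\{1,\dots,N\}$, where $\delta_J=M_c$ and $\Psi_J=\Psi$. It gives

$$M_c\gtrsim\min(k,\ m\Psi/L)\gtrsim R-K .$$

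So $M_c\gtrsim R$. Combining this with (5) at $\epsilon=1/2$ yields $M_c\asymp\Gamma+R$. ∎
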